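# Homomorphic Sensing: Noise and Finite Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

In homomorphic sensing, the measurements of a signal are transformed by an unknown matrix from a given finite set. In unlabeled sensing and in real phase retrieval that set is a group of isometries. We ask how badly an *arbitrary* finite group $G\subset O(m)$ can amplify noise, and which group is the worst. The answer does not involve the order of $G$. For $k$-sparse signals in $\mathbb R^n$, recovered up to sign, a Gaussian matrix with $m\gtrsim k\log n$ rows has condition number $O(m)$ for every $G$, and $O(1)$ unless $G$ involves a large alternating group. With the best sensing matrix and $k\le\sqrt n$, no finite group is harder than the permutation group, up to an absolute constant. For fixed $2\le k\le n$ and $m\to\infty$, the worst case over all finite groups converges to $\sqrt{\pi/(\pi-2)}$, the constant of real phase retrieval. The proofs combine a Möbius transform of orthogonal matrices with the classification of finite simple groups.

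## 1. Introduction

Compressed sensing rests on two facts about a $k$-sparse vector $x^*\in\mathbb R^n$. It is determined by $2k$ generic linear measurements, and it is determined stably by $O(k\log(en/k))$ Gaussian ones. *Homomorphic sensing* (Tsakiris & Peng, 2019) places an unknown matrix between the measurements and the observer, who sees

$$\overline y=T^*Ax^*+\epsilon,\qquad T^*\in\mathcal T. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$ and the finite set $\mathcal T$ are known, and $\epsilon$ is noise.

Peng et al. (2021) extended the first fact to (1). Their conditions concern two matrices of $\mathcal T$ at a time, so the size of $\mathcal T$ plays no role. They also proved a local stability theorem, but the noise it tolerates can tend to zero as $\mathcal T$ grows (Example 1 below). Two of their main examples, the permutation matrices $\mathcal S_m$ and the sign matrices $\mathcal B_m$, are groups of orthogonal matrices. This suggests a question:

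> *How badly can a finite group of isometries amplify noise, and which group is the worst?*

Since $O(m)$ has finite subgroups of arbitrarily large order, it is not obvious that the answer is finite. We first review related work.

**Applications.** Besides $\mathcal S_m$ and $\mathcal B_m$, finite groups model shuffling within blocks, cyclic shifts, quantized phase errors, and combinations of these.

**Theory.** Uniqueness is known for permutations (Unnikrishnan et al., 2018), for general finite sets (Peng et al., 2021), and up to sign for compact groups (Bendory et al., 2024). Amir et al. (2025) prove bi-Lipschitz stability for generalized phase retrieval over compact groups, with constants that depend on the group and the signal model. Uniform constants are known for phase retrieval (Bandeira et al., 2014; Voroninski & Xu, 2016), and Xia et al. (2024) found the optimal one. We know of no earlier bound that is uniform over all finite groups.

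**Finite groups.** Green (2020) proved that every orbit of a unit vector under a finite subgroup of $O(m)$ lies within $O(1/\sqrt{\log m})$ of a hyperplane. Sah et al. (2023) extended this to higher codimension. These results separate a subspace from one given orbit, whereas stable recovery must separate the orbits of all pairs of signals, however close. We borrow two ideas from these papers: the analysis of primitive groups, which goes back to Collins (2008), and the use of vectors whose supports grow geometrically.

### 1.1. Contributions of this paper

We measure noise amplification by a condition number $\kappa(G,A)$, whose infimum over $A$ is $\kappa^*(G)$ (Definition 1).

**Gaussian sensing matrices.** A Gaussian matrix, chosen without knowledge of $G$, has $\kappa(G,A)\le Cm$ once $m\ge Ck\log(en)$. The factor $m$ can be replaced by the degree of the largest alternating group involved in $G$. In particular, every solvable group has bounded condition number at the compressed sensing rate (Theorem 1).

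**Designed sensing matrices.** For every $G$ we construct matrices whose condition number improves as $m$ grows (Theorem 2). For $k\le\sqrt n$ and $m\ge Ck\log n$, this gives

$$\kappa^*(G)\le C\,\kappa^*(\mathcal S_m)\quad\text{for every finite group }G\subset O(m).$$

**A broader picture.** When measurements are plentiful, every finite group becomes as easy as real phase retrieval, with the same sharp constant (Theorem 3).

Throughout, $n\ge2$ and $1\le k\le n$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean or operator norm.

## 2. Homomorphic sensing with a finite group

### 2.1. The condition number

Let $\Sigma_k$ be the set of $k$-sparse vectors of $\mathbb R^n$, and let $d_\pm(x,x')=\min\{\|x-x'\|,\|x+x'\|\}$.

**Definition 1.** For a finite group $G\subset O(m)$ and $A\in\mathbb R^{m\times n}$, put

$$\alpha=\inf_{\substack{g\in G,\ x,x'\in\Sigma_k\\ x\ne\pm x'}}\frac{\|gAx-Ax'\|}{d_\pm(x,x')},\qquad \beta=\max_{0\ne z\in\Sigma_{2k}}\frac{\|Az\|}{\|z\|}.$$

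Set $\kappa(G,A)=\beta/\alpha\ge 1$, with value $\infty$ if $\alpha=0$, and $\kappa^*(G)=\inf_A\kappa(G,A)$.

The number $\beta$ fixes the scale of $A$, while $\alpha$ governs recovery at every noise level.

**Proposition 1.** *Let $\mathcal T=G$ in (1) and $\alpha>0$. Any minimizer $(\hat x,\hat g)$ of $\|\overline y-gAx\|$ over $\Sigma_k\times G$ satisfies $d_\pm(\hat x,x^*)\le2\|\epsilon\|/\alpha$. No estimator satisfies such a bound for all $x^*,T^*,\epsilon$ with a constant smaller than $1/\alpha$.*

*Proof.* Minimality gives $\|\hat gA\hat x-T^*Ax^*\|\le2\|\epsilon\|$, which proves the first claim. For the second, let $\overline y$ be the midpoint of $gAx$ and $Ax'$. Any estimate is at distance at least $d_\pm(x,x')/2$ from one of $x,x'$. ∎

**Example 1.** Let $m\ge2n$ be even and $A$ generic. Let $J$ be a *complex structure*, that is, an orthogonal matrix with $J^2=-I$. Let $G$ be generated by $e^{2\pi J/\ell}$ with $\ell\ge3$ odd. The eigenspaces of its nontrivial elements have dimension $m/2$, so the uniqueness conditions of Peng et al. (2021) hold. However, their noise condition requires $\|\epsilon\|<\|Ax^*\|(1-\cos(2\pi/\ell))$. Also, $G$ comes within $\pi/\ell$ of $-I$. A bound independent of $\ell$ is therefore possible only up to sign.

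The group property is needed too. If $G$ in Definition 1 is replaced by a finite $\tau$-net of $O(m)$, then every $A$ has $\kappa\ge1/\tau$. To see this, take $x,x'$ on different coordinate axes with $\|Ax\|=\|Ax'\|$.

### 2.2. Primitive groups

A finite group $H\subset O(V)$ is *primitive* if it permutes no orthogonal decomposition of $V$ into two or more nonzero subspaces. Each normal subgroup of $H$ then acts isotypically, because $H$ permutes its real isotypic components. Write $\mathbb R^a_0$ for the vectors of $\mathbb R^a$ with sum zero. This is the standard representation of the alternating group $\mathrm{Alt}_a$.

The classification of finite simple groups enters only through the following fact.

> **Fact.** Let a finite quasisimple group $Q$ have a faithful irreducible complex representation of degree $\mu$, and put $S=Q/Z(Q)$. Then either $|\mathrm{Aut}\,S|\le\exp(C\sqrt\mu\log\mu)$, or $Q=\mathrm{Alt}_{\mu+1}$ with $\mu\ge8$ and the representation is standard.

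Indeed, for $S$ of Lie type, the degree bounds of Landazuri & Seitz (1974) give $|\mathrm{Aut}\,S|\le\exp(C\log^2\mu)$. For large $a$, every nontrivial, nonstandard irreducible projective representation of $\mathrm{Alt}_a$ has degree at least $a^2/5$ (Schur, 1911; Rasala, 1977). The finitely many remaining groups are absorbed by $C$.

The next statement is a real counterpart of Proposition 4.2 of Green (2020). We prove it because complexification need not preserve primitivity.

**Proposition 2.** *Let $H\subset O(V)$ be primitive and $d=\dim V$. There are a group $\mathbb T_H$ and an integer $a_H$ with*

$$[H:H\cap\mathbb T_H]\le e^{Cd^{2/3}}\,a_H!$$

*and with the following properties.*

*i) Either $\mathbb T_H$ is trivial, or it is the circle $\{e^{\theta J}\}$ for a complex structure $J$ such that $hJh^{-1}=\pm J$ for all $h\in H$.*

*ii) Either $a_H=1$, or $9\le a_H\le d+1$. In the latter case $\mathrm{Alt}_{a_H}$ is a subgroup of $H$, $V=\mathbb R_0^{a_H}\otimes W$ isometrically, and $H\subset\mathcal S_{a_H}\otimes O(W)$.*

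*Proof.* Let $Z$ be a maximal abelian normal subgroup of $H$. It acts faithfully and isotypically. So either $Z\subset\{\pm I\}$, or $Z$ lies in a circle $\{e^{\theta J}\}$ and determines $J$ up to sign. Define $\mathbb T_H$ accordingly. It suffices to bound $[H:Z]$.

The group $Z$ is cyclic, and its centralizer $H_0$ in $H$ has index at most 2. By maximality, every characteristic abelian subgroup of $H_0$ lies in $Z$. Let $P$ be the Fitting subgroup of $H_0$, and let $E$ be the central product of the components $Q_1,\dots,Q_s$ of $H_0$. The generalized Fitting subgroup $PE$ contains its own centralizer in $H_0$ (Aschbacher, 2000, §31), so that centralizer is $Z$. Hence $[H_0:Z]$ is at most the number of automorphisms that $H_0$ induces on $P$ times the number it induces on $E$.

*The group $P$.* Its center is $Z$. If its nilpotency class were $j\ge3$, the $(j-1)$-st term of its lower central series would be abelian and characteristic. It would then be central, a contradiction. So $[P,P]\subset Z$.

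Make $V$ complex using $J$, or complexify it if there is no $J$. Then $Z$ acts by scalars. Each $h\in P\setminus Z$ is conjugate to $zh$ for some $1\ne z\in Z$, so it has trace zero. Coset representatives of $P/Z$ are therefore orthogonal for the trace inner product, and $[P:Z]\le d^2$.

Thus $P$ is generated by $Z$ and at most $2\log_2d$ further elements. Consider an automorphism fixing $Z$ pointwise. For a generator $h$, there are at most $d^2$ choices for the coset of its image. There are at most $d^2$ choices within that coset, since $h^{[P:Z]}$ is fixed and $Z$ is cyclic. So $H_0$ induces at most $\exp(C\log^2d)$ automorphisms on $P$.

*The group $E$.* It is normal in $H$ and so acts isotypically. Hence any irreducible complex constituent of this action is faithful. Such a constituent is a tensor product of faithful irreducible representations of the $Q_l$, with degrees $\mu_l\ge2$ and $\prod\mu_l\le d$. In particular $s\le\log_2d$.

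An automorphism of $Q_l$ is determined by its action on $S_l=Q_l/Z(Q_l)$. So $H_0$ induces at most $s!\prod|\mathrm{Aut}\,S_l|$ automorphisms on $E$. By the Fact, each $|\mathrm{Aut}\,S_l|$ is at most $\exp(C\sqrt d\log d)$, unless $Q_l=\mathrm{Alt}_a$ acts by its standard representation and $a-1>\sqrt d$. There is at most one such exception. Put $a_H=a$ if it occurs and $a_H=1$ otherwise. Since $\mathrm{Aut}(\mathrm{Alt}_a)=\mathcal S_a$, the index bound follows.

The exceptional component is normal in $H$, being unique. As $\mathbb R_0^a$ is absolutely irreducible, $V=\mathbb R_0^a\otimes W$, and the commutant of $\mathrm{Alt}_a$ is $I\otimes\mathrm{End}(W)$. Each $h\in H$ acts on $\mathrm{Alt}_a$ as conjugation by some $\sigma\in\mathcal S_a$, and so $(\sigma\otimes I)^{-1}h\in I\otimes O(W)$. ∎

### 2.3. Arbitrary groups

Fix a finite group $G\subset O(m)$. Choose an orthogonal decomposition $\mathbb R^m=V_1\oplus\dots\oplus V_b$ into nonzero subspaces permuted by $G$, with $b$ maximal, and put $d_i=\dim V_i$. The stabilizer of $V_i$ induces a primitive group $H_i$ on it. Otherwise, a decomposition of $V_i$ and its translates would increase $b$.

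Apply Proposition 2 to one $V_i$ in each orbit, and transport the result to the others by elements of $G$. This gives groups $\mathbb T_i$ and integers $a_i$. Define

$$\mathbb T=\prod_i\mathbb T_i,\qquad t=\dim\mathbb T,\qquad q=[G:G\cap\mathbb T],\qquad N=\sum_ia_i .$$

Then $t\le\min\{N,m/2\}$ and $N\le2m$. Extend the $t$ complex structures $J_i$ by zero to $\mathbb R^m$. Conjugation by $G$ permutes them up to sign.

Let $a(G)$ be the largest $j$ such that $\mathrm{Alt}_j$ is a quotient of a subgroup of $G$, and put

$$a=\max\{4,\ \min\{a(G),m+1\}\}. \tag{2}$$

Finally, with $|u|$ the entrywise absolute value, let $\rho(u,v)=\min_\Pi\|\,\Pi|u|-|v|\,\|$, where $\Pi$ runs over permutations. The minimum is attained by sorting both vectors.

The next proposition says that $q$ is small unless $N$ is large, and that a large $N$ reduces the problem to signed permutations.

**Proposition 3.**

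*i) $q\le C^ma^{m-t}$.*

*ii) $q\le N^N\exp(CN^{1/3}m^{2/3})$, and in particular $q\le C^mN^N$.*

*iii) For every positive integer $N_0\le(N-1)/3$ there is a linear isometry $\iota:\mathbb R^{N_0}\to\mathbb R^m$ such that $\|g\iota u-\iota v\|\ge\rho(u,v)$ for all $g\in G$ and all $u,v$.*

*Proof.* Let $\overline G$ be the permutation group that $G$ induces on the summands. Proposition 2 gives

$$q\le|\overline G|\prod_i e^{Cd_i^{2/3}}a_i!.$$

i) Maróti (2002) proved the following for $a\ge4$. A permutation group of degree $b$ with no alternating composition factor of degree greater than $a$ has order at most $(a!)^{(b-1)/(a-1)}\le a^b$. This applies to $\overline G$ if $a\ge a(G)$. Otherwise $a>b$, and $|\overline G|\le a^b$ trivially.

We have $a_i\le\min\{a,d_i+1\}$, and $j!\le6j^{j-3}$ for $j\ge3$. Hence $a\cdot a_i!\le6a^{d_i-1}$ when $d_i\ge2$, while $a\cdot a_i!=a$ when $d_i=1$. At least $t$ summands have $d_i\ge2$, which gives the claim.

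ii) We have $b!\prod a_i!\le N^b\prod N^{a_i-1}=N^N$. Hölder's inequality gives $\sum d_i^{2/3}\le b^{1/3}m^{2/3}$, and $b\le N$.

iii) Define $N$ *cells*. If $a_i=1$, then $V_i$ is a cell. Otherwise regard $V_i$ as a subspace of $\mathbb R^{a_i}\otimes W_i$, and take the $a_i$ cells $e_j\otimes W_i$. For $z\in\mathbb R^m$, let $\nu(z)\in\mathbb R^N$ list the norms of its components in the cells. The map $\nu$ is 1-Lipschitz, and $\nu(gz)$ is a permutation of $\nu(z)$.

Pair the cells of the first kind with one another, and pair those of the second kind within each $V_i$. This yields at least $(N-1)/3$ disjoint pairs. Assign to each pair a unit vector $(w+w')/\sqrt2$ or $(e_j-e_{j'})\otimes w/\sqrt2$ of $\mathbb R^m$, with norm $1/\sqrt2$ in each of its two cells. Take $N_0$ of these vectors as the columns of $\iota$.

Then $\nu(\iota u)$ consists of two copies of each $|u_l|/\sqrt2$, and zeros. Therefore $\|g\iota u-\iota v\|\ge\rho(\nu(\iota u),\nu(\iota v))=\rho(u,v)$. ∎

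## 3. Gaussian sensing matrices

A net of $G$ separates distant signals, but no net of fixed mesh handles $d_\pm(x,x')\to0$. We first remove this obstacle.

### 3.1. From close pairs to orthogonal pairs

For $g\in O(m)$ and $-1<r<1$, define the Möbius transform

$$g_r=(I-rg)^{-1}(g-rI).$$

It is orthogonal, because $z\mapsto(z-r)/(1-rz)$ preserves the unit circle. Put $\widehat G=\{g_r:g\in G,\ |r|<1\}$. Let $\Omega$ be the set of pairs $u\perp v$ in $\mathbb R^n$ with $\|u\|^2+\|v\|^2=1$ whose supports together contain at most $2k$ indices.

**Proposition 4.** *For every $A$ we have $\alpha\ge\inf\{\|UAu-Av\|:U\in\widehat G,\ (u,v)\in\Omega\}$.*

*Proof.* Let $x\ne\pm x'$ be $k$-sparse. The function $r\mapsto\langle x-rx',x'-rx\rangle$ is positive at $-1$ and negative at $1$, so it has a zero $r$ in between. Put

$$u=\frac{x-rx'}{1-r^2},\qquad v=\frac{x'-rx}{1-r^2}.$$

Then $u\perp v$, $x=u+rv$ and $x'=v+ru$. After scaling $x$ and $x'$, we may assume $(u,v)\in\Omega$. From $x\pm x'=(1\pm r)(u\pm v)$ we get $d_\pm(x,x')=1-|r|$. Finally,

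$$gAx-Ax'=(I-rg)(g_rAu-Av),$$

and all singular values of $I-rg$ are at least $1-|r|$. ∎

For a sign matrix, $g_r=g$. In that case Proposition 4 is the reduction of real phase retrieval to orthogonal pairs due to Alharbi et al. (2024). In general $\widehat G$ is infinite, and we need its covering number.

**Proposition 5.** *For $m\ge2$ and $0<\tau<1$, the set $\widehat G$ is covered by at most*

$$q\Big(\frac{Cm}{(t+1)\tau}\Big)^{t+1}$$

*balls of radius $\tau$ centered at orthogonal matrices. In particular, $qC^m\tau^{-t-1}$ balls suffice.*

*Proof.* The group $G$ lies in $q$ cosets $\mathbb Tf$ with $f\in G$. Fix one. Conjugation by $f$ acts on $\mathrm{span}\{J_i\}\cong\mathbb R^t$ as a signed permutation $\phi$. Its fixed space has a basis $F_1,\dots,F_s$, where each $F_l$ is a signed sum of the $J_i$ along one cycle, and these cycles are disjoint.

Delete one index from each of these $s$ cycles, and let $\mathcal Y$ be the span of the remaining $J_i$. It is a complement of $\ker(I-\phi)$. Since $\phi$ is orthogonal, every $X\in\mathrm{span}\{J_i\}$ can be written as $Y-\phi Y+\sum\theta_lF_l$ with $Y\in\mathcal Y$. Then

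$$(e^Xf)_r=e^Y(f_\theta)_r\,e^{-Y},\qquad\text{where } f_\theta=e^{\sum\theta_lF_l}f,$$

and we may take $\theta_l\in[-\pi,\pi]$. The torus $\{e^Y:Y\in\mathcal Y\}$ has a $\tau/4$-net of size $(C/\tau)^{t-s}$.

The matrices $f,F_1,\dots,F_s$ are normal and commute, and $F_lF_{l'}=0$ for $l\ne l'$. In a common unitary eigenbasis, $(f_\theta)_r$ is diagonal with entries $(z_j-r)/(1-rz_j)$. Each $z_j$ is a unimodular constant, possibly multiplied by a single factor $e^{\pm i\theta_l}$. The real and imaginary parts of these entries are rational functions of bounded degree, with positive denominators, in the $s+1$ variables $r$ and $\tan(\theta_l/4)$.

Compare these $2m$ functions with all multiples of $\tau/4$ in $[-1,1]$. The outcome is the sign pattern of $w$ polynomials of bounded degree, where $2m\le w\le Cm/\tau$. Such polynomials have at most $(Cw/(s+1))^{s+1}$ sign patterns in $\{-,0,+\}^w$ (Warren, 1968; Pollack & Roy, 1993). Two matrices $(f_\theta)_r$ with the same pattern are within $\tau/2$ of each other.

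Each coset therefore needs at most $(C/\tau)^{t+1}(em/(s+1))^{s+1}$ balls. The function $j\mapsto(em/j)^j$ increases on $[1,m]$ to the value $e^m$, and $s+1\le t+1\le m$. Both bounds follow. ∎

### 3.2. Stable recovery with a Gaussian matrix

Let $A$ have independent $\mathcal N(0,1/m)$ entries. Taking a net on each support gives a $\tau$-net inside $\Omega$ of size at most $(en/k)^{2k}(3/\tau)^{4k}$. Let $\mathcal N_\tau$ be its product with the set of centers in Proposition 5. By Proposition 4,

$$\alpha\ge\min_{(U,u,v)\in\mathcal N_\tau}\|UAu-Av\|-3\tau\beta. \tag{3}$$

Since $u\perp v$ and $U$ is orthogonal, each vector $UAu-Av$ has law $\mathcal N(0,I/m)$.

**Proposition 6.** *Suppose $q\le C_1^mK^{m-t}$, where $K\ge1$ and $C_1$ is an absolute constant. If $m\ge Ck\log(eKn/k)$, then $\kappa(G,A)\le CK$ with probability at least $1-2e^{-cm}$.*

*Proof.* The standard bound on the norm of a Gaussian matrix, with a union bound over supports, gives $\beta\le3$ with probability at least $1-e^{-cm}$. A vector with law $\mathcal N(0,I/m)$ has norm at most $s$ with probability at most $(\sqrt e\,s)^m$. So the minimum in (3) is below $10\tau$ with probability at most

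$$C_2^m\,K^{m-t}\,(en/k)^{2k}\,\tau^{m-t-1-4k}.$$

Take $\tau=c_0/K$. We may assume $m\ge20k\log(eKn/k)$, so that $m-t-1-4k\ge m/4$. The probability is then at most

$$C_2^m(eKn/k)^{5k}c_0^{m/4}\le(eC_2c_0^{1/4})^m\le e^{-m}$$

for small $c_0$. Outside these two events, (3) gives $\alpha\ge\tau$. ∎

Combining Proposition 6 with Proposition 3 i) gives our first main result.

**Theorem 1.** *Let $G\subset O(m)$ be any finite group, and define $a$ by (2). If $m\ge Ck\log(an/k)$, then a Gaussian matrix satisfies $\kappa(G,A)\le Ca$ with probability at least $1-2e^{-cm}$. In particular, with this probability:*

*i) $\kappa(G,A)\le C$ if $G$ is solvable and $m\ge Ck\log(en/k)$;*

*ii) $\kappa(G,A)\le Cm$ if $G$ is arbitrary and $m\ge Ck\log(en)$.*

For i), note that $a=4$. For ii), use $\log(an/k)\le\log n+\log(2m/k)$, where the last term is a small fraction of $m/k$. Corollary 1 will show that ii) is sharp when $m\asymp k\log n$ and $k\le\sqrt n$.

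## 4. Designed sensing matrices

The bound in Theorem 1 does not improve with additional measurements. To benefit from them, we adapt $A$ to $G$ through Proposition 3 iii).

### 4.1. Layered matrices

Let $B\in\mathbb R^{p\times n}$ have rows $B_i$. Fix an integer $R\ge2$, and assign to each row an integer level $j(i)\ge0$. The *layered matrix* $\widetilde B$ replaces $B_i$ by $R^{2j(i)}$ copies of $R^{-j(i)}B_i$. Thus $\|\widetilde Bz\|=\|Bz\|$ for all $z$.

Write $X_i=|B_ix|$ and $Y_i=|B_ix'|$. If a permutation $\Pi$ matches $w_{il}$ copies of row $i$ with copies of row $l$, then

$$\big\|\,\Pi|\widetilde Bx|-|\widetilde Bx'|\,\big\|^2=\sum_{i,l}\frac{w_{il}}{R^{2j(i)}}\big(X_i-R^{j(i)-j(l)}Y_l\big)^2. \tag{4}$$

When bounding $\rho(\widetilde Bx,\widetilde Bx')$ from below, we may assume $\|x\|=1\ge\|x'\|$ by symmetry and scaling.

**Proposition 7.** *Let $p=ML\ge Ck\log(eMn/k)$ and $R=2$, with $M$ rows on each of the levels $0,\dots,L-1$. There is a matrix $B$ with $\beta(B)\le3\sqrt p$ such that*

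$$\rho(\widetilde Bx,\widetilde Bx')\ge\frac{c\sqrt p}{M}\,d_\pm(x,x')\qquad\text{for all }x,x'\in\Sigma_k.$$

*Proof.* Let $B$ have independent $\mathcal N(0,1)$ entries. As before, $\beta(B)\le3\sqrt p$ with probability at least $1-e^{-cp}$. We establish two more properties, each with additional failure probability at most $e^{-p}$.

*Step 1: $\|B_Iz\|\ge c_1\sqrt p\,\|z\|$ for all $z\in\Sigma_{2k}$ and all sets $I$ of at least $p/4$ rows.* For a fixed set $I$ and unit vector $z$, the probability that $\|B_Iz\|\le2c_1\sqrt p$ is at most $(4\sqrt e\,c_1)^{p/4}$. Choose $c_1$ to make this at most $2^{-p}e^{-2p}$. Now take a union bound over $I$ and over a $c_1/3$-net on each support. These nets have at most $e^p$ points in total.

*Step 2: few coincidences.* For a small constant $\delta$, put $\eta=\delta/(2M\log_2(8/\delta^2))$. Fix $x,x'$ with $\|x\|=1$. Say that $i$ is *hit* by $l\ne i$ if

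$$|X_i-2^{j(i)-j(l)}Y_l|\le\eta.$$

Suppose at least $p/4$ indices are hit, and join each of them to one index that hits it. No subgraph of the resulting graph has more edges than vertices, so the graph is 3-colorable. Hence there is a set $I$ of $\lceil p/12\rceil$ indices, each hit from outside $I$.

Fix $I$ and condition on the rows outside it. The events that $i\in I$ is hit from outside $I$ are now independent, with probabilities $\pi_i$. The variable $X_i$ has density at most 1, and it lies outside $[\delta,1/\delta]$ with probability at most $2\delta$. If it lies inside and $i$ is hit by $l$, then $2^{j(i)-j(l)}Y_l\in[\delta/2,2/\delta]$. For each $l$, this last condition holds for at most $M\log_2(8/\delta^2)$ indices $i$. Therefore

$$\sum_{i\in I}\pi_i\le2\delta p+2\eta\,pM\log_2(8/\delta^2)=3\delta p.$$

The inequality of arithmetic and geometric means gives $\prod\pi_i\le(36\delta)^{p/12}$. Choose $\delta$ to make this at most $2^{-p}e^{-2p}$.

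Take $\eta/100$-nets on each support for the $k$-sparse pairs with $\|x\|=1\ge\|x'\|$. They contain at most $(en/k)^{2k}(300/\eta)^{2k}\le e^p$ pairs. By a union bound, fewer than $p/4$ indices are hit at every net pair.

*Step 3: conclusion.* Fix $B$ with all these properties, and fix $x,x',\Pi$. Say that $i$ *stays* if $w_{ii}\ge4^{j(i)}/2$.

Suppose at least $p/2$ indices stay. Each contributes at least $(X_i-Y_i)^2/2$ to (4), and $|X_i-Y_i|=|B_i(x\pm x')|$ for one of the two signs. One sign serves at least $p/4$ of these indices. By Step 1, (4) is at least $c_1^2p\,d_\pm(x,x')^2/2$.

Otherwise, keep $\Pi$ and move $(x,x')$ to a nearby net pair. At least $p/4$ indices neither stay nor are hit there, and each contributes at least $\eta^2/2$. Moving back, the square root of (4) is at least

$$\eta\sqrt{p/8}-6\eta\sqrt p/100\ge\eta\sqrt p/4.$$

This suffices, since $d_\pm(x,x')\le\sqrt2$ and $\eta=c/M$. ∎

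### 4.2. The entropy of sorted vectors

To check sharpness we need a routine covering estimate.

**Proposition 8.** *For integers $1\le M\le m$, the nonincreasing vectors in the unit ball of $\mathbb R^m$ can be covered by $\exp(CM\log(em/M))$ balls of radius $1/(5M)$.*

*Proof.* Treating positive and negative parts separately, it suffices to cover the nonnegative such vectors $z$ at radius $1/(10M)$.

Round $z_1,\dots,z_M$ down to multiples of $M^{-3/2}/20$. The error is at most $1/(20M)$. The result is encoded by a partition of an integer at most $20M^2$, and there are at most $e^{CM}$ of those.

Split the remaining indices, if any, into $L=\lceil\log_2(m/M)\rceil$ blocks $(s_j,2s_j]$, where $s_j=2^{j-1}M$. Monotonicity gives $\sum_js_jz_{s_j}^2\le2$. The integers $n_j=\lceil Ls_jz_{s_j}^2\rceil$ thus have sum at most $3L$, which leaves at most $16^L$ choices for them.

Monotone sequences of length at most $s$ with values in $[0,h]$ can be covered by $e^{C/\tau}$ balls of radius $\tau h\sqrt s$ (van der Vaart & Wellner, 1996, Theorem 2.7.5). Apply this to each block with $h^2=n_j/(Ls_j)$ and $\tau=1/(40M)$. The blocks contribute an error of at most $\sqrt3\,\tau\le1/(20M)$, using at most $e^{CML}$ balls. ∎

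### 4.3. The hardest group

**Theorem 2.** *Let $1\le M\le m$ be an integer.*

*i) If $M\log(em/M)\ge Ck\log(eMn/k)$, then $\kappa^*(G)\le CM$ for every finite group $G\subset O(m)$.*

*ii) If $\kappa^*(\mathcal S_m)\le M$, then $M\log(em/M)\ge ck\log(en/k)$.*

*Proof.* i) Put $\lambda=m/M$. Suppose first that $N\le M\sqrt\lambda/2$. Then

$$N^{2N/m}\le(M\lambda)^{1/\sqrt\lambda}\le3M.$$

Since $m-t\ge m/2$, Proposition 3 ii) gives $q\le C^m(3M)^{m-t}$. Also $m\ge M\log(e\lambda)$. So Proposition 6 applies with $K=3M$.

Now suppose $N>M\sqrt\lambda/2$. As $2\sqrt\lambda\ge\log(e\lambda)$, the hypothesis forces $N\ge6$. Hence

$$N_1:=\lfloor(N-1)/3\rfloor\ge M\sqrt\lambda/12.$$

Let $M'=\min\{M,N_1\}\ge M/12$, and let $L\ge1$ be the largest integer with $M'(4^L-1)/3\le N_1$. Then $4^{L+1}>\sqrt\lambda/4$, so $M'L\ge cM\log(e\lambda)$. Proposition 7 with parameters $M',L$ gives a layered matrix $\widetilde B$ with at most $N_1$ rows. By Proposition 3 iii), the matrix $A=\iota\widetilde B$ has $\kappa(G,A)\le CM$.

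ii) The claim is trivial for $n<8$. Otherwise let $s=\min\{k,\lfloor n/8\rfloor\}$. There are at least $(n/4s)^{s/2}$ subsets of $\{1,\dots,n\}$ of size $s$ whose pairwise intersections have size less than $s/2$ (Foucart & Rauhut, 2013, Lemma 10.12). Their normalized indicators form a set of at least $\exp(ck\log(en/k))$ unit vectors with pairwise distances $d_\pm\ge1$.

Choose $A$ with $\beta=1$ and $\alpha\ge1/(2M)$. The sorted images of these vectors lie in the unit ball and are $1/(2M)$-separated. Each ball of Proposition 8 contains at most one of them. ∎

**Corollary 1.** *Let $k\le\sqrt n$, $D=k\log n$ and $m\ge CD$. With the supremum taken over all finite groups $G\subset O(m)$,*

$$\sup_G\kappa^*(G)\ \asymp\ \kappa^*(\mathcal S_m)\ \asymp\ 1+\frac{D}{\log(m/D)}.$$

*Proof.* Put $\ell=\log(m/D)$. For the upper bound, take $M=\lceil C_1D/\ell\rceil\le2C_1D$. If $m/D\ge4C_1^2$, then $M\le m$ and $M\log(em/M)\ge C_1D/2$. On the other hand, $k\log(eMn/k)\le C'D\log C_1$ with $C'$ absolute. So Theorem 2 i) applies once $C_1$ is large.

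For the lower bound, let $M=\lceil\kappa^*(\mathcal S_m)\rceil$ and $u=M/D$. We may assume $u<1$. Theorem 2 ii) gives $u\ell+u\log(e/u)\ge c$, and hence $u\ge c'/\ell$. ∎

## 5. A broader picture

**A Dvoretzky theorem for finite groups.** Take $k=n$ and $M=1$ in Theorem 2. It follows that, for large $m$, every finite group $G\subset O(m)$ admits a subspace $V$ of dimension at least $c\log m$ such that

$$\min_{g\in G}\|gv-v'\|\ge c\,d_\pm(v,v')\qquad\text{for all }v,v'\in V.$$

By part ii) of that theorem, the order $\log m$ is optimal.

**Real phase retrieval.** In the limit of many measurements we can find the exact constant. Let $\kappa_0=\sqrt{\pi/(\pi-2)}\approx1.659$. Xia et al. (2024) studied the ratio

$$\|B\|\Big/\inf_{x\ne\pm x'}\frac{\||Bx|-|Bx'|\|}{d_\pm(x,x')},\qquad B\in\mathbb R^{p\times n},\quad n\ge2.$$

They proved that it is always at least $\kappa_0$. They also proved that it tends to $\kappa_0$ in probability when $B$ is Gaussian, $n$ is fixed and $p\to\infty$. Widely separated layers transfer this constant to the distance $\rho$.

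**Proposition 9.** *Suppose $p\ge n$ and any $n$ rows of $B$ are independent. Let $\Lambda=\max_i\|B_i\|$, $j(i)=i$ and $0<\gamma<1$. For all sufficiently large $R$ and all $x,x'\in\mathbb R^n$,*

$$\rho(\widetilde Bx,\widetilde Bx')^2\ge(1-\gamma)\Big(\||Bx|-|Bx'|\|^2-n\Lambda^2d_\pm(x,x')^2\Big).$$

*Proof.* Assume $\|x\|=1\ge\|x'\|$. By compactness there is $\delta=\delta(B)>0$ such that fewer than $n$ indices have $X_i<\delta$. Take $R>\Lambda/\delta$. In (4), charge each matched pair of copies to the smaller of its two indices.

Fix $i$ with $X_i\ge\delta$. Suppose $X_i\ge Y_i$; otherwise argue in the same way with the copies of row $i$ on the side of $x'$. At most $2R^{2i-2}$ of the $R^{2i}$ copies of row $i$ are matched with rows $l<i$. A copy matched with row $i$ costs $R^{-2i}(X_i-Y_i)^2$. A copy matched with a row $l>i$ costs at least

$$R^{-2i}(X_i-\Lambda/R)^2\ge R^{-2i}\Big(1-\frac{\Lambda}{\delta R}\Big)^2(X_i-Y_i)^2.$$

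For large $R$, the charge to $i$ is therefore at least $(1-\gamma)(X_i-Y_i)^2$. Each of the fewer than $n$ omitted indices has $|X_i-Y_i|\le\Lambda\,d_\pm(x,x')$. ∎

**Theorem 3.** *For fixed $2\le k\le n$,*

$$\lim_{m\to\infty}\ \sup_{\substack{G\subset O(m)\\ \text{finite group}}}\kappa^*(G)=\sqrt{\frac{\pi}{\pi-2}}.$$

*Proof.* The lower bound of Xia et al. (2024), applied to two columns of $A$, gives $\kappa^*(\mathcal B_m)\ge\kappa_0$.

For the upper bound, fix $\gamma>0$. A standard Gaussian $B$ has $\|B\|^2/p\to1$ and $\Lambda^2/p\to0$ in probability. So the Gaussian result of Xia et al. (2024) and Proposition 9 yield a layered matrix with

$$\rho(\widetilde Bx,\widetilde Bx')\ge\frac{\|\widetilde B\|}{\kappa_0+\gamma}\,d_\pm(x,x')\qquad\text{for all }x,x'.$$

Its number of rows $N_0$ depends only on $n$ and $\gamma$. If $N>3N_0$, then Proposition 3 iii) gives $\kappa(G,\iota\widetilde B)\le\kappa_0+\gamma$.

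Now suppose $N\le3N_0$. Then $t\le3N_0$, and $q\le e^{o(m)}$ uniformly in $G$ by Proposition 3 ii). Take $A$ Gaussian and $\tau=1/100$ in (3). By Proposition 5, $|\mathcal N_\tau|\le e^{o(m)}$. Each norm in (3) is below $0.9$ with probability at most $e^{-cm}$, and $\beta\le1.1$ with probability tending to 1. For large $m$, some $A$ therefore has

$$\kappa(G,A)\le\frac{1.1}{0.9-0.033}<\kappa_0.\qquad∎$$

## 6. Discussion and future work

For finite groups of isometries, stability admits bounds that ignore the number of unknown maps, just as uniqueness does. Large alternating groups are the only obstruction to a bounded condition number at the compressed sensing rate.

Several questions remain. When $k$ is close to $n$, the two conditions in Theorem 2 differ by a factor of order $\log(eM)$, and we have not shown that $\mathcal S_m$ is the hardest group in that range. The estimator of Proposition 1 uses exhaustive search, and we make no claim about efficient decoding. It would also be useful to treat selection matrices, which do not form a group, and to know whether the classification can be avoided.
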